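\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acc}{\mathsf{Acc}}

\title{The Price of Progress-Based Aggregation: Minimax Rates for Federated Learning with Unknown Task Difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client with a high loss may be badly served, or may simply hold a difficult task. Recent federated methods such as FGRPO therefore weight clients by their \emph{progress}. We determine what any such method can achieve for smooth convex losses. Suppose that some model is within $\zeta$ of every client's own optimum, and that clients restart from the global model in each of $T$ rounds of $E$ local steps. In large federations, the minimax excess loss of the worst client is
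\[
\zeta+\frac{\sqrt\zeta}{E}+\frac1{T^2}+\frac1{E^2T},
\]
up to constants and, in the last term only, logarithms. If the clients' optimal values are known, it is $\zeta+T^{-2}$. Unknown difficulty thus creates an error floor that no aggregation rule removes, and it rules out the accelerated rate until $E$ is of order $\sqrt T$. The optimal rule repeatedly keeps the half of the clients that progress most. We also prove an exponential separation. On problems where some fixed weighting has constant condition number, known optimal values give linear convergence, whereas every progress-based method needs polynomially many rounds in the number of clients.
\end{abstract}

\section{Introduction} \label{sec:intro}
In \emph{federated learning} (FL), many clients train one model without pooling their data~\cite{fedavg}. Their tasks usually differ in difficulty, so their losses are not comparable. What a client cares about is its \emph{excess loss}, the amount by which the shared model falls short of the best model for that client. Minimizing the average loss can leave this quantity large for a minority. Minimizing the largest loss~\cite{afl} favors the client with the hardest task, whether or not it has anything left to learn.

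The excess loss cannot be observed, because the client's optimal value is unknown. Chen et al.~\cite{fgrpo} meet this obstacle in critic-free reinforcement learning. Their \emph{federated group relative policy optimization} (FGRPO) weights each client by its \emph{relative performance gain} (RPG), the improvement in its reward over a personal baseline. The aim is to make clients comparable whatever their difficulty. However, RPG enters their convergence bound only as a factor that enlarges the error terms. Existing guarantees for the worst excess loss either assume the optimal values~\cite{kretzu} or train a separate reference model for each client~\cite{mro,mero}. This leaves a basic question: \emph{how much of the missing information can progress replace?}

We answer this question for smooth convex losses with exact first-order information, in the communication protocol that FGRPO uses. The contributions are the following.
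\begin{itemize}
\item We give a progress-based rule, \emph{progress halving}, whose worst excess loss is $\zeta+O(\sqrt\zeta/E+T^{-2})+\widetilde O(1/(E^2T))$. It depends only logarithmically on the number $N$ of clients (\textbf{Theorem}~\ref{thm:upper}).
\item We show that all four terms are necessary once $N$ is polynomially large. The server may be randomized, see every local value and gradient, and broadcast anything (\textbf{Theorem}~\ref{thm:lower}). For a single convex function, knowing the optimal value does not change the order of the optimal rate~\cite{lan}. For many functions with a common minimizer and $E=1$, it changes the rate from $\widetilde\Theta(1/T)$ to $\Theta(1/T^2)$.
\item We show that progress cannot compete with the best fixed weighting. When that weighting has constant condition number, constant accuracy takes $O(1)$ rounds with the optimal values and $N^{\Omega(1)}/E$ rounds without them (\textbf{Theorem}~\ref{thm:exp}).
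\end{itemize}

Sec.~\ref{sec:sys} fixes the model. Sec.~\ref{sec:alg} describes and analyzes the algorithm, and Sec.~\ref{sec:lower} states the lower bounds. Earlier work is discussed in Sec.~\ref{sec:rel}, and Sec.~\ref{sec:con} closes with the limits of the results. The appendices contain all proofs.

\section{System Model and Preliminaries} \label{sec:sys}
\subsection{Federated Learning} \label{ssec:fl}
Client $i\in\{1,\dots,N\}$ has a loss $F_i:\R^d\to\R$ with minimum $F_i^*$. The goal is a model $\hat\theta$ with small \emph{worst excess loss}
\[
\Delta(\theta)=\max_i\,\bigl(F_i(\theta)-F_i^*\bigr).
\]
A \emph{query} of client $i$ at $\theta$ returns $F_i(\theta)$ and $\nabla F_i(\theta)$. Each of the $T$ rounds has three steps.
\begin{enumerate}
\item The server broadcasts $B$ vectors of its choice. Usually $B=1$.
\item Each client makes up to $E$ successive queries. Each query lies in the linear span of the broadcast vectors and of the gradients that this client has obtained in this round.
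\item All queries and answers are sent to the server.
\end{enumerate}
The server then outputs any vector $\hat\theta$. Every choice may depend on a shared random seed and on the full transcript of the earlier rounds. A client's query may also depend on its own answers in the current round.

An algorithm is \emph{calibrated} if it is told $F_1^*,\dots,F_N^*$, and \emph{progress-based} otherwise. Our instance classes are closed under adding a constant to each $F_i$, so in the second case loss values are informative only through their changes. With exact gradients, FedAvg, FedProx~\cite{fedprox} and FGRPO are progress-based algorithms with $B=1$. Larger $B$ allows broadcast momentum or several cluster models. For $E=1$, the model contains every randomized first-order method that evaluates all the losses at a common point.

Step 2 excludes clients that carry personal models or control variates between rounds. Some such restriction is needed for the question to arise, since a client that trains its own model throughout can compute $F_i^*$.

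\subsection{An Accelerated Scheme} \label{ssec:acc}
We use one standard subroutine~\cite{nesterov,tseng,dgn}. Let $\Phi$ be a function on a closed convex set $\mathcal X$. A \emph{$(\Lambda,\delta)$-model} of $\Phi$ at $y$ is a convex function $\ell_y$ with
\[
\ell_y(x)\le\Phi(x)\le \ell_y(x)+\tfrac\Lambda2\|x-y\|^2+\delta,\qquad x\in\mathcal X .
\]
The scheme $\Acc$ starts from $z_0=x_0\in\mathcal X$. With $\tau_k=2/(k+1)$, its step $k$ is
\begin{gather*}
y_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\qquad
z_k=\arg\min_{z\in\mathcal X}\Bigl\{\ell_{y_k}(z)+\tfrac\Lambda k\|z-z_{k-1}\|^2\Bigr\},\\
x_k=(1-\tau_k)x_{k-1}+\tau_kz_k,\qquad
U_k=\ell_{y_k}(x_k)+\tfrac\Lambda2\|x_k-y_k\|^2+\delta .
\end{gather*}
It returns the last iterate $x_k$ and the upper estimate $U_k\ge\Phi(x_k)$. For a convex $\Lambda$-smooth function, the tangent plane is a $(\Lambda,0)$-model and costs one query.

\section{Progress Halving} \label{sec:alg}
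\subsection{Overview}
\textbf{Algorithm}~\ref{alg:ph} spends half of its rounds learning a personal baseline $\varphi_i\approx F_i^*$ for each client. It does so in phases. In a phase, the active clients train a shared model, and each then measures how much it can still gain on its own. The half that gain least record their baselines and retire. The remaining rounds minimize the largest loss above baseline.

Two facts make this work. After shared training, most active clients cannot gain much. Moreover, a client that gains little under an accelerated method is close to its optimum.

\begin{algorithm}[t]
\caption{Progress halving}\label{alg:ph}
\begin{algorithmic}[1]
\STATE $\mathcal A=\{1,\dots,N\}$, \ $J=\lfloor\log_2N\rfloor+1$, \ $K=\lfloor T/(2J)\rfloor-1$
\WHILE{$\mathcal A\neq\emptyset$}
\STATE \textbf{Server} runs $K$ rounds of shared training on $\mathcal A$ and broadcasts the result
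\STATE \textbf{Each client} $i\in\mathcal A$ performs a proximal update and a probe, and uploads $(\varphi_i,h_i)$
\STATE \textbf{Server} removes from $\mathcal A$ the $\lceil|\mathcal A|/2\rceil$ clients with the smallest $h_i$ and stores their $\varphi_i$
\ENDWHILE
\STATE \textbf{Server} runs $\lceil T/2\rceil$ rounds of $\Acc$ on $\max_i(F_i-\varphi_i)$ and outputs the result $\hat\theta$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Design}
\subsubsection{Client Side}
Let $q=\lceil2\log_2(2ET)\rceil$, $n=\lfloor E/(2q)\rfloor$ and $W=\lceil E/2\rceil$. Let $y$ be the broadcast model.

\textbf{Proximal Update}: If $n\ge6$, set $\lambda=32/n^2$. Starting from $y$, client $i$ makes $q$ consecutive unconstrained runs of $\Acc$, each of $n$ steps, on the $2$-smooth function $F_i+\frac\lambda2\|\cdot-y\|^2$. Call the result $\theta_i$. If $n<6$, set $\theta_i=y$.

\textbf{Probe}: Client $i$ runs $W$ unconstrained steps of $\Acc$ on $F_i$ from $\theta_i$. Its baseline and its gain are
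\[
\varphi_i=U_W,\qquad h_i=F_i(\theta_i)-\varphi_i .
\]
The first query of the probe gives $F_i(\theta_i)$ and $g_i=\nabla F_i(\theta_i)$. Together the two steps use at most $qn+W\le E$ queries, all of the permitted form.

\subsubsection{Server Side}
Every server-side run of $\Acc$ starts at the origin, takes $\mathcal X$ to be the unit ball, and uses one round per step.

\textbf{Shared Training}: If $n\ge6$, let $\widetilde F_i(x)=\min_w\{F_i(w)+\frac\lambda2\|w-x\|^2\}$ be the Moreau envelope. The server runs $\Acc$ on the average of $\widetilde F_i$ over $\mathcal A$, with $\Lambda=2\lambda$ and $\delta=\lambda/T^4$. Its model at $y$ is the average of
\begin{equation}\label{eq:model}
\ell_{i,y}(x)=F_i(\theta_i)+\langle g_i,x-\theta_i\rangle-\|g_i\|^2/(2\lambda).
\end{equation}
If $n<6$, it uses $\widetilde F_i=F_i$ and tangent planes, with $\Lambda=1$ and $\delta=0$.

\textbf{Final Update}: In line 7, the maximum of the tangent planes of the functions $F_i-\varphi_i$ is used as a $(1,0)$-model.

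\subsection{Convergence Analysis}
\begin{assumption}[Smooth Convex Losses]\label{ass:smooth}
Each $F_i$ is convex and $L$-smooth, and has a minimizer $\theta_i^*$ with $\|\theta_i^*\|\le R$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{ass:het}
There is $\theta^*$ with $\|\theta^*\|\le R$ and $\Delta(\theta^*)\le\zeta$.
\end{assumption}
Throughout the paper $L=R=1$; in general, $\Delta$ and $\zeta$ are measured in units of $LR^2$. Clients with different loss scales divide by their own smoothness bounds. Since $\Delta(0)\le1/2$, we take $\zeta\le1/2$. No similarity between the clients' gradients is assumed.

\begin{theorem}[Convergence of Progress Halving]\label{thm:upper}
Under \textbf{Assumptions}~\ref{ass:smooth}--\ref{ass:het}, if $T\ge4J$, then \textbf{Algorithm}~\ref{alg:ph} satisfies
\[
\Delta(\hat\theta)\le
\underbrace{\zeta+\frac8{T^2}}_{\text{Calibrated rate}}
+\underbrace{\frac{25\sqrt\zeta}{E}}_{\text{Additional floor}}
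+\underbrace{O\!\left(\frac{\log(2N)\log(2ET)}{E^2T}\right)}_{\text{Unaccelerated term}} .
\]
The algorithm is deterministic, has $B=1$, and does not need $\zeta$. A calibrated algorithm achieves $\zeta+2/T^2$.
\end{theorem}

Uniform averaging has no such guarantee. Let one client have loss $\frac12(\theta-1)^2$ and let at least $2/\zeta$ others have loss $\frac\zeta4(\theta+1)^2$. Then $\Delta(1)=\zeta$, but the minimizer of the average is nonpositive and has $\Delta\ge1/2$. \textbf{Theorem}~\ref{thm:upper} is proved in Appendix~\ref{app:upper}.

\section{Lower Bounds} \label{sec:lower}
Below, $c,C>0$ are absolute constants, algorithms may be randomized, and the dimension is a sufficiently large polynomial in $N$, $E$ and $T$.

\subsection{The Minimax Rate}
\begin{theorem}[Optimality of Progress Halving]\label{thm:lower}
Let $N\ge CB(ET)^3$ and $\zeta\in[0,1/2]$. For every progress-based algorithm, there is an instance satisfying \textbf{Assumptions}~\ref{ass:smooth}--\ref{ass:het} on which
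\[
\mathbb E\,\Delta(\hat\theta)\ge c\left(\zeta+\frac{\sqrt\zeta}{E}+\frac1{T^2}+\frac1{E^2T}\right).
\]
For $\zeta>0$, the bound $c(\zeta+\sqrt\zeta/E)$ holds whenever $N\ge CBET/\zeta$. The bound $c(\zeta+T^{-2})$ holds for all $N\ge2$, even for calibrated algorithms.
\end{theorem}

The error floor is therefore $\Theta(\zeta+\sqrt\zeta/E)$, and it persists for a number of rounds linear in $N$. Without local steps it is the square root of the calibrated floor. When $\zeta=0$, the rate $T^{-2}$ requires $E=\Omega(\sqrt T)$, and $\widetilde O(\sqrt T)$ local steps suffice. Local steps do not improve the calibrated rate at all. In this model, their entire worst-case value lies in compensating for unknown difficulty.

\subsection{Competing with the Best Weighting}
Let the clients have a common minimizer $\theta^*$. Call the instance \emph{$\kappa$-conditioned} if there are weights $\omega_i\ge0$ and $L_\omega>0$ such that, on the ball $\|\theta-\theta^*\|\le1$, the function $F_\omega=\sum_i\omega_iF_i$ is $L_\omega$-smooth and
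\begin{equation}\label{eq:growth}
F_\omega(\theta)-F_\omega(\theta^*)\ge (L_\omega/\kappa)\,\|\theta-\theta^*\|^2 .
\end{equation}

A calibrated server solves such instances at a linear rate without knowing $\omega$, by the Polyak-type step of~\cite{amoo}. It projects $\theta$ onto
\[
\{z:\ F_i(\theta)+\langle\nabla F_i(\theta),z-\theta\rangle\le F_i^*\ \text{ for all }i\}.
\]
This set contains $\theta^*$. Adding its constraints with weights $\omega_i$ shows that its distance from $\theta$ is at least $(F_\omega(\theta)-F_\omega(\theta^*))/\|\nabla F_\omega(\theta)\|\ge\|\theta-\theta^*\|/\kappa$. Each round therefore multiplies $\|\theta-\theta^*\|^2$ by at most $1-\kappa^{-2}$. Nothing comparable is possible from progress alone.

\begin{theorem}[Exponential Separation]\label{thm:exp}
There is an absolute constant $\kappa$ with the following property. Let $N\ge CB(ET)^{26}$. For every progress-based algorithm, there is a $\kappa$-conditioned instance satisfying \textbf{Assumptions}~\ref{ass:smooth}--\ref{ass:het} with $\zeta=0$ on which $\|\hat\theta-\theta^*\|\ge1/4$ with probability at least $1/2$.
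\end{theorem}

We have not optimized the exponent. Both theorems rest on one construction, given in Appendix~\ref{app:lower}. Each client has a private chain of $E$ coordinates, and only the end of the chain shows whether the client has much left to gain. A client cannot reach the end within a round, and a broadcast can move only a few clients there. A second, shared chain brings all the other clients to their optima at once. It ensures that a common minimizer exists, but it is too long to traverse.

\section{Brief Literature Survey} \label{sec:rel}
Learning progress is an established signal for choosing curricula~\cite{graves} and balancing tasks~\cite{famo}. In federated reinforcement learning it drives the aggregation rules of~\cite{fgrpo,tun}, while~\cite{fedgrpo} uses other reward statistics. We know of no earlier minimax analysis of this signal.

The worst excess loss is the objective of minimax regret optimization~\cite{mro,mero} and motivates the reference model of DoReMi~\cite{doremi}. The case $\zeta=0$ is aligned multi-objective optimization~\cite{amoo,kretzu}, where adaptive weights are computed from Hessians or from known optimal values. Accelerated level methods handle one unknown optimal value~\cite{lan,dll}. Our results show that $N$ unknown values behave differently. Retiring half of the clients in each phase is an idea from collaborative PAC learning~\cite{blum}, where the test compares an error with its known optimum, zero. We replace that test by a measurement of progress. The use of Moreau envelopes in FL follows~\cite{pfedme,fedexprox}.

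For the average loss, the $T^{-2}$ communication barrier is known~\cite{as,patel}, and we include its short proof only to cover our model. Chain functions and their random embeddings are standard tools~\cite{nesterov,ws}. The terms $\sqrt\zeta/E$ and $1/(E^2T)$, and \textbf{Theorem}~\ref{thm:exp}, are new to our knowledge.

\section{Conclusion} \label{sec:con}
Favoring the clients that still progress, as proposed in~\cite{fgrpo}, can be made minimax optimal up to logarithms. It nevertheless cannot replace knowledge of task difficulty. It raises the error floor, loses acceleration unless local work is substantial, and cannot match the best fixed weighting.

Our upper bound needs convexity and exact queries, so it does not cover sampled GRPO updates on neural policies. The lower bounds carry over to any larger class of losses, but they need many clients and no personal models. They concern the worst client, whereas the theorem of~\cite{fgrpo} concerns the gradient of the average loss. The exact rates for few clients and for noisy queries remain open.

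\appendix
\section{Proof of Theorem~\ref{thm:upper}} \label{app:upper}
\textbf{Lemma}~\ref{le:acc} is the usual guarantee for $\Acc$. \textbf{Lemma}~\ref{le:cert} turns a small gain into an accurate baseline, and \textbf{Lemma}~\ref{le:prox} justifies the models used in shared training.

\subsection{Auxiliary Lemmas}
\begin{lemma}[Accelerated Scheme]\label{le:acc}
For every $u\in\mathcal X$ and $k\ge1$,
\[
\Phi(x_k)\le U_k\le\Phi(u)+2\Lambda\|u-x_0\|^2/k^2+k\delta .
\]
\end{lemma}
\begin{proof}
The first inequality is the definition of a model. We have $x_k-y_k=\tau_k(z_k-z_{k-1})$ and $\tau_k/2\le1/k$. Convexity of $\ell_{y_k}$, followed by strong convexity of the problem defining $z_k$, gives
\begin{align*}
U_k&\le(1-\tau_k)\Phi(x_{k-1})+\tau_k\Bigl[\ell_{y_k}(z_k)+\tfrac\Lambda k\|z_k-z_{k-1}\|^2\Bigr]+\delta\\
&\le(1-\tau_k)\Phi(x_{k-1})+\tau_k\Bigl[\Phi(u)+\tfrac\Lambda k\bigl(\|u-z_{k-1}\|^2-\|u-z_k\|^2\bigr)\Bigr]+\delta .
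\end{align*}
Multiply by $k(k+1)/2$, use $\tau_1=1$ and $\Phi(x_{k-1})\le U_{k-1}$ for $k\ge2$, and telescope.
\end{proof}

\begin{lemma}[Small Gain Certifies the Baseline]\label{le:cert}
If $\|\theta_i-\theta_i^*\|\le3$, then
\[
0\le h_i\le F_i(\theta_i)-F_i^*,\qquad 0\le\varphi_i-F_i^*\le17\sqrt{h_i}/E .
\]
\end{lemma}
\begin{proof}
Put $\gamma=F_i(\theta_i)-F_i^*$ and $\rho=18/W^2$, so that $\varphi_i-F_i^*=\gamma-h_i$. \textbf{Lemma}~\ref{le:acc} gives $\varphi_i\ge F_i^*$. With $u=\theta_i+s(\theta_i^*-\theta_i)$ and convexity, it also gives
\[
h_i\ge s\gamma-\rho s^2\qquad\text{for all }s\in[0,1].
\]
Hence $h_i\ge0$, and $h_i=0$ forces $\gamma=0$. If $0<h_i<\rho$, then $s=\sqrt{h_i/\rho}$ gives $\gamma\le2\sqrt{\rho h_i}$. If $h_i\ge\rho$, then $s=1$ gives $\gamma-h_i\le\rho\le\sqrt{\rho h_i}$. In all cases $\gamma-h_i\le2\sqrt{\rho h_i}\le17\sqrt{h_i}/E$.
\end{proof}

\begin{lemma}[Proximal Update]\label{le:prox}
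Let $\|y\|\le1$, and let $\Lambda,\delta$ be the parameters of shared training. Then client $i$ supplies a $(\Lambda,\delta)$-model of $\widetilde F_i$ at $y$. Moreover,
\[
\|\theta_i-\theta_i^*\|\le3,\qquad F_i(\theta_i)\le\widetilde F_i(y)+\delta,\qquad \Lambda\le(19q/E)^2,\qquad\delta\le\Lambda/T^4 .
\]
\end{lemma}
\begin{proof}
If $n<6$, then $E<12q$ and all claims are immediate. Let $n\ge6$. Then $E^{-2}\le\lambda\le1$ and $n\ge3E/(7q)$, which gives the bound on $\Lambda=64/n^2$.

Let $p$ minimize $S=F_i+\frac\lambda2\|\cdot-y\|^2$. The proximal map is firmly nonexpansive and fixes $\theta_i^*$, so $\|y-p\|$ and $\|p-\theta_i^*\|$ are at most $\|y-\theta_i^*\|\le2$. By \textbf{Lemma}~\ref{le:acc} and strong convexity, each run multiplies the squared distance to $p$ by at most $8/(\lambda n^2)=1/4$. Thus $\|\theta_i-p\|\le2^{1-q}$. This gives $\|\theta_i-\theta_i^*\|\le3$ and
\[
\|\nabla S(\theta_i)\|^2/\lambda\le(ET)^{-4}/\lambda\le\delta .
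\]
By strong convexity, $F_i(\theta_i)\le S(\theta_i)\le S(p)+\delta=\widetilde F_i(y)+\delta$.

Replacing $F_i$ by its tangent plane at $\theta_i$ in the definition of $\widetilde F_i$ gives $\widetilde F_i\ge\ell_{i,y}$. Taking $w=\theta_i$ in that definition gives
\[
\widetilde F_i(x)\le\ell_{i,y}(x)+\tfrac\lambda2\bigl\|x-y-\nabla S(\theta_i)/\lambda\bigr\|^2\le\ell_{i,y}(x)+\lambda\|x-y\|^2+\delta.\qedhere
\]
\end{proof}

\subsection{Main Proof}
\paragraph{i) Counting rounds.} There are $J$ phases of $K+1$ rounds, so the algorithm uses at most $T$ rounds. Since $T\ge4J$, we have $K\ge T/(6J)$.

\paragraph{ii) Accuracy of the baselines.} Let $x$ be the result of shared training on $\mathcal A$. Note that $\widetilde F_i(\theta^*)\le F_i(\theta^*)\le F_i^*+\zeta$. The three lemmas give
\[
\frac1{|\mathcal A|}\sum_{i\in\mathcal A}h_i
\le\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\bigl(\widetilde F_i(x)-F_i^*\bigr)+\delta
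\le\zeta+\frac{2\Lambda}{K^2}+(K+1)\delta\le\zeta+\frac{3\Lambda}{K^2}.
\]
The gains are nonnegative, so each retiring client has a gain of at most twice the average. By \textbf{Lemma}~\ref{le:cert}, every stored baseline satisfies
\begin{equation}\label{eq:base}
0\le\varphi_i-F_i^*\le\frac{17}E\sqrt{2\zeta+\frac{6\Lambda}{K^2}}\le\frac{25\sqrt\zeta}E+O\!\left(\frac{qJ}{E^2T}\right).
\end{equation}

\paragraph{iii) Final synthesis.} The function $\Phi=\max_i(F_i-\varphi_i)$ has $\Phi(\theta^*)\le\zeta$. \textbf{Lemma}~\ref{le:acc} gives $\Phi(\hat\theta)\le\zeta+8/T^2$, and adding \eqref{eq:base} proves the bound. A calibrated algorithm sets $\varphi_i=F_i^*$ and spends all $T$ rounds on this last step. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:exp}} \label{app:lower}
We bound the error on random instances; averaging then gives a fixed instance. Clients that a construction does not use have zero loss. All chains are built from the convex, nondecreasing, $1$-smooth function
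\[
\psi(r)=\begin{cases}0,&r\le0,\\ r^2/2,&0\le r\le1,\\ r-1/2,&r\ge1.\end{cases}
\]
\textbf{Lemma}~\ref{le:trunc} makes distant queries useless, and \textbf{Lemma}~\ref{le:hide} hides a chain from the server. \textbf{Lemma}~\ref{le:blind} is the main step: a group with much to gain looks exactly like a group with little to gain.

\subsection{Auxiliary Lemmas}
\begin{lemma}[Truncation]\label{le:trunc}
Let $H$ be convex, $C_0$-smooth and $C_0$-Lipschitz, with $|H(0)|\le C_0$. Put $Q(x)=(4C_0+1)(\|x\|^2-5)$ and $\overline H=Q+\psi(H-Q+1/2)$. Then $\overline H$ is convex and $C_1$-smooth, where $C_1\ge1$ depends only on $C_0$. Moreover, $\overline H\ge H$ everywhere, $\overline H=H$ for $\|x\|\le2$, $\overline H=Q\ge1$ for $\|x\|\ge3$, and $\nabla\overline H(x)\in\operatorname{span}\{x,\nabla H(x)\}$.
\end{lemma}
\begin{proof}
The map $(h,z)\mapsto z+\psi(h-z+1/2)$ is convex, nondecreasing in both arguments, and at least $h$. Since $|H(x)|\le C_0(1+\|x\|)$, we have $H-Q\ge1$ for $\|x\|\le2$ and $Q-H\ge1$ for $\|x\|\ge3$. Finally, $\nabla\overline H=\nabla Q+\psi'(H-Q+1/2)(\nabla H-\nabla Q)$, and each factor is bounded and Lipschitz on $\|x\|\le3$.
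\end{proof}

When we say that a client \emph{holds} $H$, its loss is $\overline H/C_1$, for one sufficiently large absolute $C_0$. A minimizer of $H$ in the unit ball also minimizes this loss.

\begin{lemma}[Hidden Directions]\label{le:hide}
Let $\xi_1,\dots,\xi_n$ be a uniformly random orthonormal frame in a subspace of dimension $D$, independent of the seed, and put $u_k(x)=\langle\xi_k,x\rangle$. For $l=1,\dots,S$, let $x_l$ be determined by the seed and $\xi_1,\dots,\xi_{j_l}$, where $j_l$ is fixed. Let $b>0$ and $D\ge n+144Sn/b^2$. With probability at least $3/4$, every $x_l$ with $\|x_l\|\le3$ has $|u_k(x_l)|\le b/2$ for all $k>j_l$.
\end{lemma}
\begin{proof}
Given the seed and $\xi_1,\dots,\xi_{j_l}$, the vector $\xi_k$ is uniform on the unit sphere of a space of dimension $D-j_l$. So $u_k(x_l)$ has conditional second moment at most $\|x_l\|^2/(D-n)$. Apply Markov's inequality and a union bound.
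\end{proof}

\subsection{The Hard Family}
Put $P=ET$. The parameters are a group size $m$ and numbers $a,\Gamma>0$ and $\mu\ge0$ with
\begin{equation}\label{eq:par}
a\le\Gamma,\qquad a\sqrt E\le1,\qquad 20\mu^2\sqrt E\le a .
\end{equation}
Let $\eta=a/32$. There are $G=\lceil4B(T+1)/\eta^2\rceil$ groups of $m$ clients each. The parameter space is the orthogonal sum $\R^D\oplus\mathcal Y_1\oplus\dots\oplus\mathcal Y_G$. The block $\mathcal Y_g$ has one coordinate $s_g$, and coordinates $v_{i,1},\dots,v_{i,E}$ for each client $i$ of group $g$. Let $\Pi_g$ be the projection onto $\mathcal Y_g$. For $i$ in group $g$, put
\[
w_{i,k}=v_{i,k}+\mu s_g\quad(1\le k\le E),\qquad w_{i,E+1}=0 .
\]

\textbf{Shared Chain}: Take a random frame $\xi_1,\dots,\xi_{2P}$ in $\R^D$. Set $b=P^{-3/2}/48$, $u_{2P+1}=0$, and
\[
M=\frac2P\sum_{k=1}^{2P}\psi\Bigl(2-\frac{u_k-u_{k+1}}b\Bigr).
\]
This function is convex and nonnegative, with $M(0)=6$. Its Lipschitz constant is at most $2\sqrt{2P}/(Pb)=O(P)$, and its smoothness constant is at most $8/(Pb^2)=O(P^2)$. It vanishes at $u^*=\sum_k2b(2P+1-k)\xi_k$, and $\|u^*\|\le1/8$. We use this $M$ only when $aP\sqrt E\le1$. We also use a \emph{constant variant}, in which $M\equiv1$.

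\textbf{Private Chains}: Put $r_{i,k}=2aM-w_{i,k}+w_{i,k+1}$. The \emph{ordinary} and the \emph{special} function of client $i$ are
\begin{align*}
H_i&=a^2\sum_{k=1}^{E}\psi(r_{i,k}/a),\\
H_i'&=a^2\sum_{k=1}^{E-1}\psi(r_{i,k}/a)+a\Gamma\,\psi(1+r_{i,E}/\Gamma)-\frac{a(\Gamma+a)}2 .
\end{align*}
They have the same value and gradient wherever $r_{i,E}\ge a$. The function $H_i$ attains its minimum $0$ wherever all $r_{i,k}\le0$. The function $H'_i$ attains its minimum $-a(\Gamma+a)/2$ wherever, in addition, $r_{i,E}\le-\Gamma$.

Both functions are convex. As a function of $r_{i,k}$, each summand has slope in $[0,a]$ and curvature at most $1$. The map $(r_{i,k})_{k\le E}$ has a Jacobian of norm $O(1)$, and the curvature of $M$ contributes $O(a^2EP^2)=O(1)$, or nothing in the constant variant. Also $H_i(0)=H_i'(0)=O(a^2E)$. So \textbf{Lemma}~\ref{le:trunc} applies with an absolute $C_0$.

In the \emph{reference run}, every client of every group holds its ordinary function. There may be further clients, whose losses do not depend on the frame.

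\begin{lemma}[Indistinguishability]\label{le:blind}
Let $g$ be a uniformly random group, independent of the reference run, and let $D$ be as large as \textbf{Lemma}~\ref{le:hide} requires. With probability at least $1/2$, the reference run has the following properties.
\begin{itemize}
\item[(a)] We have $\|\Pi_gx\|\le\eta\|x\|$ for $x=\hat\theta$, and for every $x$ in the span of any one round's broadcast.
\item[(b)] At every query of every client $i$ of group $g$, the functions $\overline{H_i}$ and $\overline{H_i'}$ have the same value and gradient.
\end{itemize}
\end{lemma}
\begin{proof}
Call a query \emph{near} if its norm is at most $3$.

\emph{Step 1: with probability at least $3/4$, every near query has $M\ge1$.} This is trivial in the constant variant. Otherwise, give the $e$-th query of a client in round $t$ the depth $j=(t-1)E+e\le P$. Define
\[
M^{(j)}=\frac2P\Bigl[\sum_{k<j}\psi\Bigl(2-\frac{u_k-u_{k+1}}b\Bigr)+\frac32(2P-j+1)-\frac{u_j}b\Bigr],
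\]
which depends only on $\xi_1,\dots,\xi_j$. Suppose that $|u_k|\le b/2$ for all $k\ge j$ at some point. Then the summands of $M$ with $k\ge j$ lie in the linear range of $\psi$ and telescope. So $M$ and $M^{(j)}$ have the same value and gradient there. There are more than $P$ such summands, each at least $1/2$, so $M\ge1$.

Consider a simulated run in which the clients of the groups answer near queries of depth $j$ with $M^{(j)}$ in place of $M$, and other queries with $Q/C_1$. Its queries of depth $j$ are determined by the seed and $\xi_1,\dots,\xi_{j-1}$. On the event of \textbf{Lemma}~\ref{le:hide}, all its answers are correct. It then coincides with the reference run, and the claim follows.

\emph{Step 2: few groups are exposed.} Treat $\hat\theta$ as the broadcast of round $T+1$. Let $V_t$ be the projection onto $\bigoplus_{g'}\mathcal Y_{g'}$ of the span of the broadcast in round $t$. Call a group $g'$ \emph{exposed} in round $t$ if $\|\Pi_{g'}y\|>\eta\|y\|$ for some $y\in V_t$. The squared Frobenius norms of the maps $\Pi_{g'}|_{V_t}$ sum to $\dim V_t\le B$. Hence at most $B/\eta^2$ groups are exposed in each round. With probability at least $3/4$, the group $g$ is never exposed, which gives (a).

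\emph{Step 3: local steps do not reach the last link.} Assume both events. Fix a round and a client $i$ of group $g$. Let $Z_e$ be the span of the broadcast, of $\R^D$, and of the constant vectors $\nabla w_{i,1},\dots,\nabla w_{i,e}$. We show by induction that the $e$-th query $x$ lies in $Z_{e-1}$ and the returned gradient lies in $Z_e$. The first assertion follows from the protocol and the induction hypothesis. If $x$ is not near, both truncated functions equal $Q$ around $x$, and the gradient is a multiple of $x$.

If $x$ is near, write $x=u+y+\sum_{k<e}c_k\nabla w_{i,k}$ with $u\in\R^D$ and $y\in V_t$. The vectors $x$ and $y$ agree on all blocks $\mathcal Y_{g'}$ with $g'\ne g$. Since $g$ is not exposed, $(1-\eta^2)\|y\|^2\le9$, and so $\|\Pi_gy\|\le4\eta$. Next, $c_k=v_{i,k}(x)-v_{i,k}(y)$ gives $\sum_kc_k^2\le25$, and therefore $|s_g(x)|\le4\eta+5\mu\sqrt E$. For $e\le k\le E$, we conclude from \eqref{eq:par} that
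\[
|w_{i,k}(x)|\le4\eta+\mu\bigl(4\eta+5\mu\sqrt E\bigr)\le a/2 .
\]
Since $M(x)\ge1$, it follows that $r_{i,k}(x)\ge a$ for all $e\le k\le E$. The case $k=E$ gives (b). For $k>e$, the coefficient of $\nabla w_{i,k}$ in $\nabla H_i(x)$ is $a\psi'(r_{i,k-1}/a)-a\psi'(r_{i,k}/a)=0$. Thus $\nabla H_i(x)\in Z_e$, and \textbf{Lemma}~\ref{le:trunc} completes the induction.
\end{proof}

In \emph{instance $g$}, the clients of group $g$ hold their special functions, and the other groups hold ordinary ones. On the event of \textbf{Lemma}~\ref{le:blind}, the run on instance $g$ is identical to the reference run.

\subsection{Main Proof of Theorem~\ref{thm:lower}}
It suffices to prove each of the four terms separately. In steps i) and ii), take $m=1$, $\mu=0$ and $\Gamma=1/(2\sqrt E)$, and let $i$ be the special client. Assume the event of \textbf{Lemma}~\ref{le:blind}. If $\|\hat\theta\|\le3$, then $r_{i,E}(\hat\theta)\ge-3\eta\ge-\Gamma/2$. So $H_i'$ exceeds its minimum by at least $a\Gamma\psi(1/2)=a\Gamma/8$. If $\|\hat\theta\|>3$, then $\overline{H_i'}$ exceeds its minimum by at least $1$. Hence
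\begin{equation}\label{eq:gap}
\mathbb E\,\Delta(\hat\theta)\ge a\Gamma/(16C_1).
\end{equation}

\paragraph{i) The term $1/(E^2T)$.} Use the shared chain and $a=1/(2P\sqrt E)$. Let $\theta^*$ have $\R^D$-component $u^*$, coordinates $v_{i,k}=\Gamma$ for the special client, and all other coordinates zero. It lies in the unit ball and minimizes every loss. We have $a\Gamma=1/(4E^2T)$ and $G=O(BP^3)$, so \eqref{eq:gap} gives the term.

\paragraph{ii) The term $\sqrt\zeta/E$.} If $\sqrt\zeta>1/E$, this term is at most $\zeta$. For $0<\sqrt\zeta\le1/E$, use the constant variant and $a=\sqrt\zeta/(4\sqrt E)$. An ordinary client is minimized by setting its $k$-th private coordinate to $2a(E+1-k)$. For the special client, add $\Gamma$ to each of these coordinates. These minimizers have norm at most $2aE^{3/2}+1/2\le1$.

Let $\theta^*$ have $v_{i,k}=\Gamma$ for the special client and all other coordinates zero. Since $\psi(r)\le r$ for $r\ge0$, every excess loss at $\theta^*$ is at most $2Ea^2\le\zeta$. We have $a\Gamma=\sqrt\zeta/(8E)$ and $G=O(BET/\zeta)$. If $\sqrt\zeta\ge1/P$, then $G=O(BP^3)$. Otherwise the term is dominated by that of step i).

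\paragraph{iii) The term $\zeta$.} Two clients with losses $\frac12(\theta_1\pm\sqrt{2\zeta})^2$ have $\Delta\ge\zeta$ everywhere, with equality at the origin.

\paragraph{iv) The term $T^{-2}$.} Let $n=T+1$ and $b=1/(3n^{3/2})$. Take a random frame $\xi_1,\dots,\xi_n$, and let $u_0=3nb$ be constant. Client $p\in\{1,2\}$ holds
\[
b^2\sum_{1\le k\le n,\ k\equiv p\ (\mathrm{mod}\ 2)}\psi\Bigl(\frac{u_{k-1}-u_k}b-1\Bigr).
\]
Both functions satisfy the hypotheses of \textbf{Lemma}~\ref{le:trunc} and vanish at the unit vector $3nb\sum_k\xi_k$. Their optimal values are zero for every frame, so calibration gives no information.

Simulate round $t$ by dropping the summands with $k>t$ at near queries. The queries of the client $p\equiv t$ then depend only on the seed and $\xi_1,\dots,\xi_t$, and its dropped summands involve only $u_k$ with $k\ge t+1$. The queries of the other client depend only on the seed and $\xi_1,\dots,\xi_{t-1}$, and its dropped summands involve only $u_k$ with $k\ge t$. Apply \textbf{Lemma}~\ref{le:hide} to all queries and to the output. With probability at least $3/4$, every dropped summand vanishes together with its gradient, so the simulation is exact. On this event, either $\|\hat\theta\|>3$ and $\Delta(\hat\theta)\ge1/C_1$, or $|u_n(\hat\theta)|\le b/2$. In the second case, Jensen's inequality bounds the sum of the two functions below by $nb^2\psi(3/2)=1/(9n^2)$. \qed

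\subsection{Main Proof of Theorem~\ref{thm:exp}}
\paragraph{i) The instance.} Use the shared chain with
\[
\mu=P^{-4}/40,\qquad\Gamma=\mu/2,\qquad a=\mu P^{-3}/2,\qquad m=\lceil64/(a\mu)\rceil .
\]
Then \eqref{eq:par} holds, $aP\sqrt E\le1$, and $Gm=O(BP^{26})$. Let $\theta^*$ have $\R^D$-component $u^*$, coordinate $s_g=1/2$, and all other coordinates zero. Then $\|\theta^*\|\le3/4$.

Add one more client. In the reference run, its loss is half the squared distance to the ball $\{\|x\|\le1/4\}$. In instance $g$, its loss is $F_0=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$, where $\mathcal C$ is the convex hull of that ball and $\theta^*$. Both losses are convex and $1$-smooth. At $\theta^*$, the clients of group $g$ have $w_{i,k}=\Gamma$ for $k\le E$, and those of the other groups have $w_{i,k}=0$. So $\theta^*$ minimizes every loss of instance $g$.

\paragraph{ii) The algorithm fails.} Assume the event of \textbf{Lemma}~\ref{le:blind}. In the reference run, the added client's gradient at $x$ is a multiple of $x$. Its queries therefore stay in the span of the broadcast, and by (a) they satisfy
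\[
\langle x,\theta^*\rangle\le(1/8+\eta/2)\|x\|\le\|x\|/4 .
\]
Such a point has the same projection onto $\mathcal C$ as onto the ball. So this client also receives the same answers in both runs, and the runs coincide. If $\|\hat\theta\|\ge1$, then $\|\hat\theta-\theta^*\|\ge1/4$. Otherwise $|s_g(\hat\theta)|\le\eta$, which gives the same conclusion.

\paragraph{iii) Smoothness of a good weighting.} Give weight $C_1/m$ to each client of group $g$, weight $a\mu$ to the added client, and weight zero to the rest. On the ball $\|x-\theta^*\|\le1$ the truncation has no effect, so
\[
F_\omega=\frac1m\sum_{i\text{ in group }g}H_i'+a\mu F_0 .
\]
Along any line with unit direction $z$, the second derivative of the first term is, almost everywhere, at most
\[
\frac1m\sum_i\Bigl[\sum_{k<E}\langle\nabla r_{i,k},z\rangle^2+\frac a\Gamma\langle\nabla r_{i,E},z\rangle^2\Bigr]+O(a^2EP^2).
\]
The $\R^D$-component of each $\nabla r_{i,k}$ has norm $O(aP)$. Different clients have disjoint private coordinates. Only $r_{i,E}$ depends on $s_g$, with coefficient $-\mu$. The display is therefore $O(a^2EP^2+1/m+a\mu^2/\Gamma)=O(a\mu)$, and we may take $L_\omega$ to be an absolute multiple of $a\mu$.

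\paragraph{iv) Growth.} Let $\rho=\|x-\theta^*\|\le1$ and $\sigma=\operatorname{dist}(x,\mathcal C)$. If $\sigma\ge\rho/20$, then $a\mu F_0(x)\ge a\mu\rho^2/800$.

Suppose that $\sigma<\rho/20$. A point of $\mathcal C$ has the form $y=(1-\alpha)\theta^*+\alpha y'$ with $\alpha\in[0,1]$ and $\|y'\|\le1/4$. Hence $\|y-\theta^*\|\le\alpha\le4(1/2-s_g(y))$. Taking $y$ to be the projection of $x$ gives $\rho\le5\sigma+4(1/2-s_g(x))$, so $1-2s_g(x)\ge3\rho/8$. The group average $\bar v$ of the coordinates $v_{i,E}(x)$ satisfies $|\bar v|\le\rho/\sqrt m\le\mu\rho/8$. Keeping only the last link of each $H_i'$, and using $M\ge0$ and Jensen's inequality, we obtain
\[
F_\omega(x)-F_\omega(\theta^*)\ge a\Gamma\,\psi\bigl(1-2s_g(x)-2\bar v/\mu\bigr)\ge a\Gamma\,\psi(\rho/8)=a\mu\rho^2/256 .
\]
Thus \eqref{eq:growth} holds with an absolute constant $\kappa$. \qed

\end{document}
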